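# FxTS-Loss under Label Noise: A Sharp Threshold for Fixed-Time Convergence to the Bayes Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed-time stability loss (FxTS-Loss) trains a Neural ODE to reach a label-dependent target by a prescribed deadline. Its guarantee requires zero loss, which is impossible once an input can carry two different labels. We ask what the loss learns in that case. When it is minimized at frozen states, we show that its regret dominates the noise-free FxTS-Loss of the conditional mean of the targets. The dynamics therefore reach the Bayes predictor by the original deadline, for arbitrary label noise and in every dimension, provided that the exponent parameter satisfies $\mu\ge2$. This threshold is sharp: for every $1<\mu<2$, five labels in the plane can cause a missed deadline, although the delay never exceeds 22%. Minimizing over whole trajectories gives a different answer. Every nonlinear decay rate then produces a biased predictor, even if the state starts at the Bayes predictor. For simplex targets the predicted class is nevertheless Bayes optimal, and we give the exact condition under which this holds.

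## 1. Introduction

Neural ODEs [3] compute a prediction by integrating a learned vector field. Lyapunov losses train this field by penalizing violations of a decay inequality. LyaNet [2] uses an exponential inequality. FxTS-Net, introduced by Luo, Zou, Li and Huang [1], uses a fixed-time inequality, so that zero loss forces the state to reach the target of its label by a deadline $T$.

However, the Lyapunov function depends on the label, while the vector field sees only the input. If an input has two possible labels, one trajectory cannot reach both targets by time $T$. The zero-loss theorem of [1] is then empty, however small the noise. It is not clear whether training leaves any equilibrium or any deadline, because the loss averages inequalities that contradict each other.

In this work, we determine what survives. The answer depends on whether the sampled states are treated as data or are optimized along with the field. Our contributions are the following:

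- For frozen states, we prove a regret inequality with constant one. It yields fixed-time convergence to the conditional mean and an error bound for approximate minimizers (Theorem 3.1).
- We show that the decay rate in this inequality is optimal. In dimension at least two, the noise-free deadline holds for all label distributions if and only if $\mu\ge2$ (Theorem 3.2).
- For whole trajectories, we prove that every nonlinear rate, and hence every fixed-time rate, is biased (Theorem 3.3).
- For simplex targets, we characterize the rates for which the trajectory loss is classification calibrated. Every FxTS-Loss with $T\le1$ qualifies (Theorem 3.4).

## 2. Background and Related Work

### 2.1. Neural ODEs with Noisy Labels

**Neural ODEs.** We consider data-controlled dynamics $\dot h=f(t,x,h)$ in $\mathbb R^d$, with the prediction read at $t=1$. A *trajectory* is an absolutely continuous path. Neither $f$ nor $h(0)$ depends on the label.

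**Targets.** As in [1], a label $y$ has a target state, written $a_y$ here, and a target $a$ has the Lyapunov function $V_a(h)=\frac12|h-a|^2$. We fix an input $x$ and take expectations conditionally on it. The target $A=a_y$ is then random, and $m=\mathbb EA$ is the Bayes predictor for squared error. For affinely independent targets, the barycentric coordinates of $m$ are the class probabilities.

**Assumption 2.1.** The targets are fixed, and $\mathbb E|A|^{2+2/\mu}<\infty$, with $\mu$ as in Equation (1).

We study the population Lyapunov loss over unrestricted vector fields. The algorithm of [1] also updates its targets and adds a terminal classification loss. We do not model these two steps.

### 2.2. Fixed-Time Conditions and Their Losses

A *rate* is a continuous, strictly increasing function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ that is $C^1$ on $(0,\infty)$. Let $\Phi_t$ be the forward flow of $\dot w=-g(w)$. Each $\Phi_t$ is nondecreasing, $1$-Lipschitz, and strictly increasing where it is positive. The FxTS rate is
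$$
g(w)=\alpha_1w^{1+1/\mu}+\alpha_2w^{1-1/\mu},\qquad \alpha_1,\alpha_2>0,\quad\mu>1. \tag{1}
$$
Its flow vanishes identically from the deadline
$$
T=\int_0^\infty\frac{dw}{g(w)}=\frac{\mu\pi}{2\sqrt{\alpha_1\alpha_2}}
$$
onward [4, 5]. Put $G(r)=g(r^2/2)$ and $\sigma(r)=G(r)/r$. For $r=|h-a|>0$, the equation $\dot V_a=-g(V_a)$ reads $\dot r=-\sigma(r)$.

**Definition 2.1 (Point-wise and trajectory losses [1]).** For a state $h$ and a velocity $v$, let
$$
\mathcal V(a,h,v)=\big[\langle h-a,v\rangle+G(|h-a|)\big]_+,\qquad R(h,v)=\mathbb E\,\mathcal V(A,h,v).
$$
The trajectory loss is $J(h)=\int_0^1R(h(t),\dot h(t))\,dt$. Its infimum over trajectories with the given initial state is $J^*$.

Every smooth path is generated by a time-dependent field, so smooth fields have the same infimum. Splitting off the negative part gives
$$
R(h,v)=\langle h-m,v\rangle+\bar G(h)+N(h,v), \tag{2}
$$
where $\bar G(h)=\mathbb E\,G(|h-A|)$ and $N(h,v)=\mathbb E[\langle A-h,v\rangle-G(|h-A|)]_+\ge0$.

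### 2.3. Stable Dynamics and Statistical Consistency

Rodriguez et al. [2] proved exponential convergence at zero Lyapunov loss and left approximate minimization open. Huang et al. [6] used Lyapunov training to certify forward invariance. Luo et al. proved the fixed-time theorem at zero loss [1] and later aligned regions of attraction by means of Zubov's equation [7]. In control, conflicting Lyapunov constraints are commonly relaxed by weighted slack variables [8]. To our knowledge, none of these works identifies what a Lyapunov loss learns from random labels.

Our notion of calibration follows Bartlett et al. [9] and Tewari and Bartlett [10]. The rearrangement step in Appendix A.5 adapts Zhang's order-preservation argument [11], and simplex targets were studied by Mroueh et al. [12]. These works concern losses of a single prediction, whereas $J$ depends on a path and its velocity. The distinction between frozen and optimized states parallels that between performative stability and optimality [13].

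## 3. Fixed-Time Learning under Label Noise

There are two ways to minimize FxTS-Loss.

1. In Sections 3.1 and 3.2, states are sampled and frozen, and only the velocity at each state is optimized, as in the Monte Carlo method of [2]. Here $g$ is the rate (1).
2. In Sections 3.3 and 3.4, $J$ is minimized over trajectories. This is the objective when gradients pass through the solver. Here $g$ is any rate.

### 3.1. Fixed-Time Convergence to the Bayes Predictor

For the rate (1), $G$ is convex exactly when $\mu\ge2$. Let $\hat G$ be its greatest convex minorant. Thus $\hat G=G$ for $\mu\ge2$. For $\mu<2$, the function $\sigma$ has a unique minimizer $r_*>0$, and
$$
\hat G(r)=r\,\sigma(\max\{r,r_*\}).
$$
In both cases $\hat G$ is $C^1$ on $[0,\infty)$.

We allow a speed limit $B$. Either $B\equiv\infty$, or $B$ is a positive continuous function with $B(h)\ge\hat G'(|h-m|)$.

**Definition 3.1 (Regret).** For $|v|\le B(h)$, the regret is
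$$
\mathcal E(h,v)=R(h,v)-\inf_{|v'|\le B(h)}R(h,v').
$$

A trajectory has *zero regret* if $\mathcal E(h,\dot h)=0$ almost everywhere, so that retraining on its own states cannot lower the loss at those states. Our first main result is proved in Appendix A.1.

**Theorem 3.1.** *Under Assumption 2.1, the following statements hold.*

1. *For all $h$ and $|v|\le B(h)$,*
$$
\big[\langle h-m,v\rangle+\hat G(|h-m|)\big]_+\le\mathcal E(h,v). \tag{3}
$$
*For $\mu\ge2$, this says that $\mathcal V(m,h,v)\le\mathcal E(h,v)$.*

2. *Every trajectory obeying the speed limit, from any initial state, satisfies*
$$
\tfrac12|h(t)-m|^2\le\int_0^t\mathcal E(h(s),\dot h(s))\,ds\qquad\text{for all }t\ge\hat T. \tag{4}
$$
*Here $\hat T=T$ for $\mu\ge2$. For $1<\mu<2$,*
$$
\hat T=\Big(1+\frac{\tan\vartheta-\vartheta}{\pi}\Big)T<1.22\,T,\qquad \vartheta=\arccos\frac\mu2 .
$$

Thus a zero-regret trajectory reaches the Bayes predictor by time $\hat T$ and stays there. For noise-free labels and $\mu\ge2$, the regret equals the loss, and we recover the deadline of [1].

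If $\hat T\le1$, averaging (4) over inputs bounds the excess mean squared error by twice the expected integrated regret. Inequality (3) may also be averaged over any sampling distribution of states that is independent of the label given the input.

The next proposition, proved in Appendix A.2, shows that small regret is always attainable.

**Proposition 3.1.** *Let $B$ be finite. From every initial state there is a zero-regret trajectory on $[0,\infty)$. For every $\delta>0$ there is a smooth field $f$ with $|f|\le B$ and $\mathcal E(h,f(h))<\delta$ for all $h$.*

### 3.2. Sharpness of the Threshold

The following result is proved in Appendix A.3.

**Theorem 3.2.** *Let $B\equiv\infty$.*

1. *For every $r>0$, there are a target law with at most two atoms, a state with $|h-m|=r$, and a zero-regret velocity such that $\langle h-m,v\rangle=-\hat G(r)$.*
2. *Let $1<\mu<2$ and $d\ge2$. For all $\alpha_1,\alpha_2>0$, there are a target law with five atoms and a zero-regret trajectory of bounded speed such that $h(T)\ne m$.*

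So $\hat G$ cannot be increased at any point in (3). Moreover, for $d\ge2$, **the deadline $T$ survives all label noise if and only if $\mu\ge2$**. Both values tested in [1], namely $\mu=2$ and $\mu=3$, satisfy this condition.

### 3.3. Bias of the Trajectory Loss

A minimizer of $J$ can accept some regret in order to visit states where $\bar G$ is small. Theorem 3.3, proved in Appendix A.4, shows that this displaces the final prediction.

**Theorem 3.3.** *Let $g$ be any rate, let $A$ have finite support, and let $h(0)=m$.*

1. *If $g$ is linear, then $\frac12|h(1)-m|^2\le J(h)-J^*$.*
2. *Suppose that the support of $A$ affinely spans $\mathbb R^d$, does not contain $m$, and satisfies*
$$
\mathbb E\big[g'(V_A(m))(m-A)\big]\ne0. \tag{5}
$$
*Then there is $c>0$ such that $J(h)\le J^*+c$ implies $|h(1)-m|\ge c$.*
3. *If $g$ is not linear, such a law exists in every dimension.*

A linear rate never settles in finite time. Hence no fixed-time rate makes the trajectory loss unbiased.

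### 3.4. Classification Calibration

Let the targets $a_1,\dots,a_K$ be the vertices of a regular simplex with edge length $\rho$ and center $h(0)$. The predicted class is a target nearest to $h(1)$. We write $J_p$ for the trajectory loss under class probabilities $p$.

**Definition 3.2 (Calibration).** The loss is *calibrated* if for every $\eta>0$ there is $c>0$ with the following property. For all $p$ and $h$ with $J_p(h)\le J_p^*+c$, every target $a_j$ nearest to $h(1)$ satisfies $p_j\ge\max_yp_y-\eta$.

By Markov's inequality, the excess classification error is then at most $\eta+c^{-1}\mathbb E_x[J-J^*]$. Approaching the minimal loss therefore forces the error to approach the Bayes error. Our last result is proved in Appendix A.5.

**Theorem 3.4.** *For any rate $g$ and any $K\ge2$, the trajectory loss is calibrated if and only if*
$$
\int_{\rho^2/8}^{\rho^2(K-1)/(4K)}\frac{dw}{g(w)}<1. \tag{6}
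$$
*If (6) fails, one trajectory is optimal for two label distributions with different Bayes classes, so no other prediction rule restores calibration.*

The rate (1) satisfies $g(w)\ge2\sqrt{\alpha_1\alpha_2}\,w$. The integral in (6) is thus at most $\ln2/(2\sqrt{\alpha_1\alpha_2})<T$. Consequently, FxTS-Loss with $T\le1$ is calibrated for all $K$, $\rho$ and $\mu>1$.

## 4. An Exactly Solvable Example

We compare the two objectives at the parameters preferred in [1], namely $\mu=2$, $\alpha_1=10$ and $\alpha_2=1$. Then $\sigma(r)=(5r^2+1)/\sqrt2$ and $T\approx0.993$. Let $d=1$ and $h(0)=0$, and let the targets $+1$ and $-1$ have probabilities $0.9$ and $0.1$, so that $m=0.8$.

**Frozen states.** For $0\le h<m$,
$$
R(h,v)=0.9(1-h)[\sigma(1-h)-v]_++0.1(1+h)[\sigma(1+h)+v]_+ .
$$
The unique minimizer is $v=\sigma(1-h)$. The state moves as if the label were clean and stops at $m$.

**Whole trajectories.** By Lemma A.2 below, it suffices to minimize $\frac12(h(1)-m)^2+\int_0^1\bar G(h)\,dt$ over paths in $[-1,1]$ with $-\sigma(1+h)\le\dot h\le\sigma(1-h)$. The convex function $\bar G$ is minimized at $b\approx0.546$. A path ending below $b$ is worse than moving to $b$ at full speed and resting. A path ending at $z\ge b$ satisfies
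$$
\int_0^1\big(\bar G(h)-\bar G(b)\big)dt\ge\int_0^z\frac{\bar G(u)-\bar G(b)}{\sigma(1-u)}\,du .
$$
Equality is attained by moving at full speed with one pause at $b$, which is feasible because $\int_0^1dr/\sigma(r)<1$. The best endpoint solves $(m-z)\sigma(1-z)=\bar G(z)-\bar G(b)$.

**Table 1.** The two solutions, with values rounded.

| Objective | Behavior | $h(1)$ | Implied probability of $+1$ |
|---|---|---|---|
| Zero regret | Rests at $m$ from $t=0.462$ | 0.800 | 0.900 |
| Minimal $J$ | Rests at $b$ on $[0.226,0.882]$, then moves again | 0.690 | 0.845 |

The pause at $b$ is a turnpike in the sense of [14]. Both solutions predict the right class, but only the first settles and reports the right probability.

## 5. Conclusion

We have shown that FxTS-Loss keeps its deadline under arbitrary label noise when states are frozen and $\mu\ge2$, with the Bayes predictor replacing the target. Optimizing the states as well biases this predictor, although it preserves the Bayes class for simplex targets under (6).

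These results concern population objectives and quadratic Lyapunov functions, and they do not address the convergence of an optimizer. For $\mu<2$ and $d\ge2$, the best uniform deadline lies in $(T,\hat T]$, and we have not determined its exact value.

## Appendix A. Theoretical Proofs

### A.1. Proof of Theorem 3.1

Firstly, let $r=|m-h|>0$, $\lambda=\hat G'(r)\ge0$ and $v^\circ=\lambda(m-h)/r$. This velocity obeys the speed limit. By convexity and the Cauchy–Schwarz inequality, every $a$ satisfies
$$
G(|a-h|)\ge\hat G(r)+\lambda(|a-h|-r)\ge\langle a-h,v^\circ\rangle-c,\qquad c=\lambda r-\hat G(r).
$$
Since $\hat G$ is convex and vanishes at zero, $c\ge0$. Hence $N(h,v^\circ)\le c$, and (2) gives
$$
R(h,v^\circ)\le-\lambda r+\bar G(h)+c=\bar G(h)-\hat G(r).
$$
For $r=0$ the same bound holds with $v^\circ=0$. Equation (2) also gives $R(h,v)\ge\langle h-m,v\rangle+\bar G(h)$. Subtracting, and using $\mathcal E\ge0$, proves (3).

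Secondly, let $\hat g(w)=\hat G(\sqrt{2w})$ and $V(t)=V_m(h(t))$. By (3), $\dot V\le-\hat g(V)+\mathcal E$. Let $w$ solve $\dot w=-\hat g(w)$ with $w(0)=V(0)$. Wherever $V>w$, we have $\dot V-\dot w\le\mathcal E$. Therefore $V(t)\le w(t)+\int_0^t\mathcal E\,ds$, and $w(t)=0$ for $t\ge\hat T:=\int_0^\infty dw/\hat g(w)$.

Finally, we compute $\hat T$ for $\mu<2$. Substitute $z=(r^2/2)^{1/\mu}\sqrt{\alpha_1/\alpha_2}$. The minimizer of $\sigma$ corresponds to $z_*=\sqrt{(2-\mu)/(2+\mu)}=\tan(\vartheta/2)$. Thus
$$
\hat T=\frac{r_*}{\sigma(r_*)}+\int_{r_*}^\infty\frac{dr}{\sigma(r)}
=\frac1{\sqrt{\alpha_1\alpha_2}}\Big(\frac{2z_*}{1+z_*^2}+\mu\int_{z_*}^\infty\frac{dz}{1+z^2}\Big)
=\frac{\sin\vartheta+(\pi-\vartheta)\cos\vartheta}{\sqrt{\alpha_1\alpha_2}} .
$$
This is the stated value. Since $\vartheta<\pi/3$, we have $\hat T/T<\frac23+\frac{\sqrt3}\pi<1.22$. ∎

### A.2. Proof of Proposition 3.1

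The function $R$ is continuous, and it is convex in $v$. By Berge's maximum theorem, its minimum over $|v|\le B(h)$ is continuous in $h$. The set $F(h)$ of minimizers is nonempty, compact, convex and upper semicontinuous in $h$. For such a map, $\dot h\in F(h)$ has local solutions, which continue as long as they remain bounded [15, §7]. By (3), $|h-m|$ is nonincreasing along them, so they are global.

For each $h_0$, choose $v_0$ with $|v_0|<B(h_0)$ and $\mathcal E(h_0,v_0)<\delta$. Both inequalities persist near $h_0$. Combining these constant velocities by a smooth partition of unity preserves both inequalities, by convexity. ∎

### A.3. Proof of Theorem 3.2

For the first claim, let $n$ be a unit vector. If $\hat G(r)=G(r)$, take $A=h+rn$ and $v=\sigma(r)n$. Otherwise, let $A=h+r_*n$ with probability $r/r_*$ and $A=h$ with the remaining probability, and take $v=\sigma(r_*)n$. In both cases $R(h,v)=0$ and $\langle h-m,v\rangle=-\hat G(r)$.

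For the second claim we use an optimality certificate. Let the atoms $a$ have unnormalized masses $\nu(a)$, and put $u(a)=\langle h-a,v\rangle+G(|h-a|)$. Suppose that weights $w(a)\in[0,\nu(a)]$ satisfy
$$
w(a)=\nu(a)\ \text{ if }u(a)>0,\qquad w(a)=0\ \text{ if }u(a)<0,\qquad\sum_aw(a)(a-h)=0. \tag{7}
$$
Then zero is a subgradient of $R(h,\cdot)$ at $v$, so $v$ has zero regret. In particular, it suffices to work in a plane.

Put $k=2/\mu\in(1,2)$, so that $\sigma(r)=c_1r^{1+k}+c_2r^{1-k}$ with $c_1,c_2>0$. Choose $\zeta_0\ge2$ such that
$$
(\zeta-1)\sigma(\zeta)>G\big(\sqrt{1+(\zeta-1)^2}\big)\qquad\text{for }\zeta\ge\zeta_0. \tag{8}
$$
This is possible because the difference of the two sides is asymptotic to $c_1(1+k)\zeta^{1+k}$. Let $\Lambda=4\zeta_0$ and $\eta=1+\Lambda/2\ge5$. For small $\varepsilon>0$, take the atoms
$$
a_\pm=(\pm2\eta\varepsilon,0),\qquad b_\pm=(\pm1,1),\qquad e=(0,1/\varepsilon),
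$$
with masses
$$
\nu(a_-)=1,\qquad\nu(a_+)=1+\kappa,\qquad\nu(b_\pm)=\varepsilon,\qquad\nu(e)=\Lambda\varepsilon^2 .
$$
The number $\kappa>0$ is chosen in Stage 2. Let $Z=2+2\varepsilon+\Lambda\varepsilon^2$ and $\zeta_1=2\eta\varepsilon/Z$. The point $h_1=(0,\zeta_1)$ would be the mean if $\kappa$ were zero. All limits below are as $\varepsilon\to0$.

**Stage 1.** Move $h=(0,\zeta)$ down from $\zeta=1/(2\varepsilon)$ to $\zeta_1$, with speed $G(|h-a_+|)/\zeta\ge\sigma(\zeta)$. Then $u(a_\pm)=0$ and $u(e)>0$. Also $u(b_\pm)>0$ for $\zeta\le1$, while $u(b_\pm)<0$ for $\zeta\ge\zeta_0$ by (8).

Give $e$ its full weight. Give $b_\pm$ the weight $w_b=\varepsilon$ if $u(b_\pm)>0$, and $w_b=0$ otherwise. These three atoms contribute $(0,M)$ to the sum in (7), where
$$
M=\Lambda\varepsilon(1-\varepsilon\zeta)+2w_b(1-\zeta)\ge\tfrac12\Lambda\varepsilon-2\varepsilon\zeta_0=0 .
$$
For $\zeta\le1$ we have $2\zeta-M=Z(\zeta-\zeta_1)\ge0$. For $\zeta>1$ we have $M\le\Lambda\varepsilon<2\zeta$. Thus $w(a_\pm)=M/(2\zeta)\in[0,1]$ completes (7).

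**Stage 2.** From $h_1$, follow the velocity determined by $u(a_+)=u(b_+)=0$. Write $h=h_1+\varepsilon\xi$. Uniformly for $|\xi|\le2$,
$$
(a_+-h)/\varepsilon\to(2\eta,-\eta)-\xi,\qquad b_+-h\to(1,1),
$$
and these two limits are linearly independent. The component of $v$ toward $a_+$ is $\sigma(|a_+-h|)\to\infty$, while its component toward $b_+$ is bounded. Hence $v/|v|\to(1,-1)/\sqrt2$ uniformly.

We may therefore parametrize this stage by $\theta=\xi_1\in[0,1]$, and $\xi(\theta)\to(\theta,-\theta)$ in $C^1$. In this limit, the inner products of $(1,-1)$ with $(a_--h)/\varepsilon$, $b_--h$ and $\varepsilon(e-h)$ are $-\eta-2\theta$, $-2$ and $-1$. So $u>0$ at $a_-$, $b_-$ and $e$.

Define $P(\theta)$ and $Q(\theta)$ by
$$
Z(h-h_1)=P\,(a_+-h)-\varepsilon Q\,(b_+-h).
$$
Both vanish at $\theta=0$. Solving this linear system shows that, in $C^1$,
$$
P\to\frac{4\theta}{3\eta-2\theta},\qquad Q\to\frac{2\eta\theta}{3\eta-2\theta}.
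$$
For small $\varepsilon$, both functions are increasing and $\frac12<Q(1)<1$. Set $\kappa=P(1)$; nothing constructed so far depends on $\kappa$. Then (7) holds with $w(a_+)=1+P$, $w(b_+)=\varepsilon(1-Q)$ and full weights elsewhere.

**Stage 3.** At the endpoint $h_2$ of Stage 2, Equation (7) gives
$$
(Z+\kappa)(m-h_2)=\varepsilon Q(1)(b_+-h_2).
$$
So $m$ lies on the segment from $h_2$ to $b_+$, and $|m-h_2|\ge c\varepsilon$ with $c>0$ independent of $\varepsilon$. Move from $h_2$ to $m$ with speed $\sigma(|b_+-h|)=\sigma(\sqrt2)+o(1)$. Then $u(b_+)=0$.

At the other atoms $u>0$. For $a\in\{a_+,a_-,e\}$ this holds because $\sigma(|a-h|)\to\infty$, and for $b_-$ because $\langle b_--h,v\rangle\to0$. Along the segment, $(Z+\kappa)(m-h)=\lambda(b_+-h)$ with $0\le\lambda\le\varepsilon Q(1)$. So (7) holds with $w(b_+)=\varepsilon-\lambda$ and full weights elsewhere.

During Stages 1 and 2, the distance $r=|h-a_+|$ obeys $\dot r=-\sigma(r)$ and falls from at least $1/(2\varepsilon)$ to a positive value of order $\varepsilon$. Since $T=\int_0^\infty dr/\sigma(r)$, these stages end at a time in $[T-O(\varepsilon^k),T)$. Stage 3 lasts at least a constant multiple of $\varepsilon$. As $k>1$, it is still in progress at time $T$ when $\varepsilon$ is small. Hence $h(T)\ne m$. ∎

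### A.4. Proof of Theorem 3.3

Since $h(0)=m$, Equation (2) gives
$$
J(h)=\tfrac12|h(1)-m|^2+\int_0^1\big(\bar G(h)+N(h,\dot h)\big)dt. \tag{9}
$$
Resting at a point $z$ costs $\bar G(z)$ per unit time.

Firstly, if $g$ is linear, then $m$ minimizes $\bar G$. So $J^*=\bar G(m)$, and the claim follows from (9).

Secondly, the vector in (5) is $\nabla\bar G(m)$. For small $\delta>0$, the path $m-\delta t\nabla\bar G(m)$ has $N=0$, because $m$ is not an atom. Its loss is $\bar G(m)-\frac\delta2|\nabla\bar G(m)|^2+o(\delta)$. Hence $4\beta:=\bar G(m)-J^*>0$. We also have
$$
N(h,v)\ge\tfrac12\mathbb E|\langle A-m,v\rangle|-|h-m||v|-\bar G(h).
$$
Because the support spans $\mathbb R^d$, there are $\eta_0,c_1,C_1>0$ such that
$$
N(h,v)\ge c_1|v|-C_1,\qquad\bar G(h)\ge\bar G(m)-\beta\qquad\text{for }|h-m|\le\eta_0 .
$$
Put $c_2=\frac{c_1}2\min\{1,2\beta/C_1\}$ and $\eta=\min\{\eta_0,c_2\}$.

Suppose that $J(h)\le J^*+\beta$ and $|h(1)-m|\le\eta/2$. By (9), some time $t_0$ has $\bar G(h(t_0))\le\bar G(m)-3\beta$, and thus $|h(t_0)-m|>\eta_0$. Let $1-\tau>t_0$ be the last time with $|h-m|=\eta$. Delete the part of the path after that time, and insert a rest of length $\tau$ at $t_0$. This lowers the loss by at least
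$$
-\tfrac12\eta^2+2\beta\tau+\big[\tfrac12c_1\eta-C_1\tau\big]_+\ge c_2\eta-\tfrac12\eta^2\ge\tfrac12c_2\eta .
$$
So $J(h)\ge J^*+c_2\eta/2$. Any positive $c<\min\{\beta,\eta/2,c_2\eta/2\}$ proves the second claim.

Finally, if $g$ is not linear, choose $r_1,r_2>0$ with $g'(r_1^2/2)\ne g'(r_2^2/2)$. The law with mean $m$ on the two points $m+r_1n$ and $m-r_2n$, for a unit vector $n$, satisfies (5). Mix it with the uniform law on the $2d$ points obtained from $m$ by a unit step along a coordinate axis. This preserves the mean and (5), and makes the support span $\mathbb R^d$. ∎

### A.5. Proof of Theorem 3.4

Rescaling the state and the rate, we may assume $\rho=\sqrt2$. Write $V_y=V_{a_y}$, $V=(V_1,\dots,V_K)$ and $V_0=(K-1)/(2K)$. Vector inequalities and $\Phi_t$ act coordinatewise. Condition (6) becomes
$$
\Phi_1(V_0)<\tfrac14. \tag{10}
$$

**Necessity.** If (10) fails, move from the center toward the midpoint of $a_1$ and $a_2$, so that $V_1=V_2=\Phi_t(V_0)\ge\frac14$. This trajectory has zero loss for both labels. It is optimal for $p=(\frac23,\frac13,0,\dots)$ and for $p=(\frac13,\frac23,0,\dots)$.

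**A relaxed problem.** Let $\Delta$ be the simplex of the targets. We identify points $q$ of its affine hull with their barycentric coordinates. Then
$$
V_y(q)=\tfrac12\textstyle\sum_iq_i^2+\tfrac12-q_y,\qquad \sum_yq_y\big(V_y(z)-V_y(q)\big)=\tfrac12|z-q|^2\quad(z\in\mathbb R^d). \tag{11}
$$
On $\Delta$ we have $V_y\le1$, and projecting onto $\Delta$ increases no $V_y$. Moving toward the projection onto a face gives the following fact.

**(F)** If $Y\ne\emptyset$, $q\in\Delta$ and $\operatorname{supp}q\not\subset Y$, then there are points of $\Delta$ arbitrarily near $q$ at which every $V_y$ with $y\in Y$ is strictly smaller.

Let $\mathcal W$ be the set of bounded functions $W:[0,1]\to[0,\infty)^K$ such that:

- **(W1)** $W_y(0)\ge V_0$ for all $y$, and $W(t)\ge\Phi_{t-s}(W(s))$ for $s\le t$;
- **(W2)** for each $t$, some point $z$ satisfies $V(z)\le W(t)$.

The point in (W2) can be taken in $\Delta$. If $W\le M$, then $W_y(t)+g(M)t$ is nondecreasing. Define
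$$
I_p(W)=\sum_yp_y\Big(W_y(1)-V_0+\int_0^1g(W_y)\,dt\Big).
$$
The next two lemmas show that minimizing $I_p$ over $\mathcal W$ is an exact relaxation.

**Lemma A.1.** *Let $q^0\in\Delta$, $\delta>0$ and $L=\Phi_\delta(V(q^0))$. Suppose that $u\ge L$, and that $u\ge V(z)$ for some $z\in\Delta$. Then some $q\in\Delta$ satisfies $L\le V(q)\le u$.*

*Proof.* By (11), no point has $V<L$ in every coordinate. Choose $q$ minimizing $\sum_y\max\{L_y,V_y(q)\}$ over $\{q\in\Delta:V(q)\le u\}$. The set $Y=\{y:V_y(q)\ge L_y\}$ is nonempty.

If $\operatorname{supp}q\not\subset Y$, then (F) gives a nearby feasible point. This point either has a smaller objective or has $V<L$ in every coordinate, and both are impossible. So $V_y(q)\ge L_y$ on $\operatorname{supp}q$.

Now let $q_i=0$. Some $y\in\operatorname{supp}q$ has $q_y\ge q^0_y$. Since $\Phi_\delta$ is nondecreasing and $1$-Lipschitz, (11) gives
$$
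V_i(q)=V_y(q)+q_y\ge\Phi_\delta(V_y(q^0))+q_y^0\ge\Phi_\delta\big(V_y(q^0)+q_y^0\big)\ge L_i.\qquad∎
$$

**Lemma A.2.**

1. *For each trajectory $h$, some $W\in\mathcal W$ satisfies $I_p(W)\le J_p(h)$ and $V(h(t))\le W(t)\le\max_{y,s}V_y(h(s))$.*
2. *For each $W\in\mathcal W$, there is a continuous path $q$ in $\Delta$, starting at the center, such that $U=V(q)$ belongs to $\mathcal W$. It satisfies $U\le W$ almost everywhere and at $t=1$, and $J_p^*\le I_p(U)\le I_p(W)$.*

*Proof.* For the first part, solve $\dot W_y=-g(W_y)+\mathcal V(a_y,h,\dot h)$ with $W_y(0)=V_0$. Comparison gives $W\ge V(h)$ and (W1), and integration gives $I_p(W)=J_p(h)$. Truncating at the stated maximum preserves (W1) and (W2) and does not increase $I_p$.

For the second part, let $n$ be a power of two and $t_i=i/n$. Starting from the center $q^0$, Lemma A.1 successively gives points with
$$
\Phi_{1/n}(V(q^i))\le V(q^{i+1})\le W(t_{i+1}).
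$$
Each sequence $V_y(q^i)+g(1)t_i$ is nondecreasing and bounded. By the second identity in (11), $|q^l-q^i|^2\le2g(1)|t_l-t_i|$. By the first, $q$ is an affine function of $V(q)$, so $\sum_i|q^{i+1}-q^i|$ is bounded uniformly in $n$. Hence $\sum_i|q^{i+1}-q^i|^2\to0$.

A subsequence of the piecewise linear interpolants $h_n$ converges uniformly to a path $q$. The function $U=V(q)$ lies in $\mathcal W$. It satisfies $U\le W$ at dyadic times, and hence at all continuity points of $W$. On $[t_i,t_{i+1}]$,
$$
\frac d{dt}V_y(h_n)\ge-g(V_y(q^i))-\frac n2|q^{i+1}-q^i|^2 .
$$
So the negative part of $\frac d{dt}V_y(h_n)+g(V_y(h_n))$ tends to zero in $L^1$. Therefore $J_p(h_n)\to I_p(U)$. ∎

**Sufficiency.** Assume (10), and suppose that calibration fails. After passing to a subsequence, we have $p^n\to p$, trajectories with $J_{p^n}(h_n)-J^*_{p^n}\to0$, and a label $j$ such that $a_j$ is nearest to every $h_n(1)$ and $p_j<\max_yp_y$. Number the labels so that $p_1\ge\dots\ge p_K$ and $p_i>p_j$ for $i<j$.

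Resting at the center shows that $J^*_{p^n}\le g(V_0)$. Also $V_1(h_n(t))\le V_0+J_{p^n}(h_n)/p_1^n$, so the trajectories are uniformly bounded. As an infimum of linear functions, $J_p^*$ is upper semicontinuous in $p$. Lemma A.2(1) and Helly's selection theorem thus give $W\in\mathcal W$ and a limit point $h_\infty$ of $h_n(1)$ with
$$
I_p(W)\le J_p^*,\qquad V(h_\infty)\le W(1).
$$
Let $z$ be the projection of $h_\infty$ onto $\Delta$. Then $V(z)\le W(1)$. Moreover $z_j=\max_yz_y$, since exchanging $z_j$ with a larger coordinate would give another point at least as near to $h_\infty$.

Take $q$ and $U$ from Lemma A.2(2), and let $S=\operatorname{supp}p$. Then $U$ minimizes $I_p$ over $\mathcal W$, and $U_y(1)=W_y(1)\ge V_y(z)$ for $y\in S$.

*Step 1: $q(1)=z$.* Call a time $t$ *slack* if some $z'\in\Delta$ has $V_y(z')<U_y(t)$ for all $y\in S$. Slack times form a relatively open set.

Let $s<1$ be slack and let $\delta$ be small. For $y\in S$, replace $U_y(t)$ by $\Phi_{t-s}(U_y(s))$ on $[s,s+\delta)$. For $y\notin S$, replace $U_y$ by the constant $1$. The result lies in $\mathcal W$. By minimality and the strict monotonicity of $g$, the functions $U_y$ with $y\in S$ already follow the flow on $[s,s+\delta)$.

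Suppose that $1$ is slack, and let $\tau$ be the left endpoint of its component. By continuity, these functions follow the flow on $[\tau,1]$. Hence $U_y(\tau)\ge U_y(1)$ for $y\in S$, so $\tau$ is slack and therefore $\tau=0$. But then
$$
V_j(z)\le V_1(z)\le U_1(1)=\Phi_1(V_0)<\tfrac14,
$$
which contradicts $|a_1-a_j|=\sqrt2$.

So $1$ is not slack. The set $Y=\{y\in S:V_y(z)=U_y(1)\}$ is therefore nonempty, and $\operatorname{supp}z\subset Y$ by (F). Now (11) gives
$$
\tfrac12|q(1)-z|^2=\sum_yz_y\big(U_y(1)-V_y(z)\big)=0.
$$

*Step 2: sorting.* At each time, rearrange the coordinates of $q(t)$ in decreasing order. This preserves (W1), because order statistics are monotone and commute with $\Phi_t$. By the rearrangement inequality, it increases neither the terminal nor the integral part of $I_p$.

By minimality, the terminal part was already minimal among permutations. Thus $q_i(1)\ge q_j(1)$ for $i<j$. Since $q_j(1)$ is a largest coordinate, $q_1(1)=\dots=q_j(1)$. Replacing $q$ by its sorted version, we may assume
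$$
U_1(t)\le U_y(t)\ \text{ for all }y,t,\qquad U_1(1)=U_j(1)=:c\ge\tfrac14 .
$$

*Step 3: breaking the tie.* By (W1), each function $t\mapsto\Phi_{1-t}(U_y(t))$ is nondecreasing. Let $\tau$ be the first time at which $\Phi_{1-t}(U_1(t))=c$. By (10), $\tau>0$.

Let $\omega$ solve $\dot\omega=-g(\omega)$ with $\omega(\tau)=U_1(\tau)$. Then $\omega(1)=c$, and $\omega$ is positive and $C^2$ near $[\tau,1]$. For $s<\tau$ close to $\tau$, we have $U_1(s)=\omega(s+\varepsilon)$, where $\varepsilon>0$ tends to zero as $s\uparrow\tau$. By (W1) and $U_j(1)=c$,
$$
\omega(t+\varepsilon)\le U_1(t)\le U_j(t)\le\omega(t)\quad\text{on }[s,1],\qquad U_1=U_j=\omega\quad\text{on }[\tau,1].
$$
Define $\widetilde W=U$ on $[0,s)$. On $[s,1]$, set
$$
\widetilde W_1=\omega(t+\varepsilon)+C\varepsilon^2,\qquad\widetilde W_j=\omega(t-\varepsilon)+C\varepsilon^2,\qquad\widetilde W_y=U_y+C\varepsilon^2\quad(y\ne1,j).
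$$
Every coordinate jumps upward at $s$. Adding a positive constant preserves the inequality in (W1), because $\Phi_t$ is $1$-Lipschitz. So $\widetilde W$ satisfies (W1).

To check (W2), let $\xi=U_1(t)-\omega(t+\varepsilon)=O(\varepsilon)$ and $z'=q(t)+\xi(a_1-a_j)$. Since $q_1-q_j=U_j-U_1=O(\varepsilon)$, Equation (11) gives
$$
V_1(z')=\omega(t+\varepsilon)+O(\varepsilon^2),\qquad V_y(z')=U_y+O(\varepsilon^2)\quad(y\ne1,j),
$$
$$
V_j(z')\le2\omega(t)-\omega(t+\varepsilon)+O(\varepsilon^2)=\omega(t-\varepsilon)+O(\varepsilon^2).
$$
These estimates are uniform, so $\widetilde W\in\mathcal W$ for a sufficiently large constant $C$.

On $[s,1]$, all coordinates lie in a fixed compact subset of $(0,\infty)$, where $g$ is Lipschitz. The change of cost on $[s,\tau]$ is therefore $O(\varepsilon(\tau-s))=o(\varepsilon)$. Also,
$$
\omega(1\pm\varepsilon)+\int_\tau^1g(\omega(t\pm\varepsilon))\,dt=\omega(\tau\pm\varepsilon).
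$$
It follows that
$$
I_p(\widetilde W)-I_p(U)=-(p_1-p_j)\,g(\omega(\tau))\,\varepsilon+o(\varepsilon).
$$
This is negative for $s$ close to $\tau$, which contradicts the minimality of $U$. ∎
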